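# APPROXIMATION OF SMOOTH SURFACES BY BANDLIMITED SURFACES: THE SHARP EXPONENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel low-rank methods assume that the data lie on the zero level-set of a bandlimited function. We ask how far data on an arbitrary smooth hypersurface must be moved for this assumption to hold. For fixed $n\ge2$ and $s>1$, we show that every compact $C^s$ hypersurface of the $n$-dimensional torus lies within $O(N^{-\alpha}(\log N)^{\alpha+1})$ of the zero set of a nonzero trigonometric polynomial of degree at most $N$ in each variable, where
$$\alpha=\frac{s^n-1}{s^{n-1}-1}.$$
No larger exponent holds for all such hypersurfaces. This exponent exceeds both the exponent $s$ given by Jackson's theorem and the exponent $n/(n-1)$ given by interpolation. For planar curves it equals $s+1$. The approximation is one-sided, in that the zero set may have additional sheets. If the level-set function must instead separate the two sides of a graph, the worst-case exponent falls to $s$.

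**Index Terms—** bandlimited surface; level set; approximation rate; kernel; Markov inequality

## 1. INTRODUCTION

Non-linear structure in a dataset is often described by a surface that contains the data. Zou and Jacob [1, 2] take this surface to be the zero level-set of a bandlimited function. The exponential features of the data then form a low-rank matrix, which they use to recover surfaces and to learn functions on them. A smooth surface, however, is rarely bandlimited. The model is known to approximate closed surfaces arbitrarily well as the bandwidth grows [2, 3], but this does not tell us what accuracy a given bandwidth provides.

The aim of this work is to determine that accuracy. The low-rank property only requires the data to be *contained* in the zero set, which may be a union of many surfaces. We therefore ask how close a zero set of bandwidth $N$ can come to every point of a $C^s$ hypersurface in dimension $n$. Two estimates are classical. Approximating a defining function by Jackson's theorem gives the error $N^{-s}$. Passing a zero set through a net of about $N^n$ points gives $N^{-n/(n-1)}$. Neither is optimal for any $s>1$. With
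$$\alpha=\frac{s^n-1}{s^{n-1}-1}=s+\frac{1}{1+s+\dots+s^{n-2}},\tag{1}$$
we show that **(a)** every compact $C^s$ hypersurface admits the error $O(N^{-\alpha}(\log N)^{\alpha+1})$, and **(b)** for each large $N$ there is a graph of bounded $C^s$ norm such that every zero set of bandwidth $N$ stays at distance $cN^{-\alpha}$ from most of it.

For the approximation result, we use convex duality. If no good zero set exists, then some measure on the surface makes differentiation across the surface an operator of small norm. A volume estimate in the complexified torus shows that this is impossible. For the converse, we construct a surface that oscillates in each of its $n-1$ directions at a different frequency. The same recursion for the frequencies appears in both arguments and produces (1).

The closest earlier work concerns other notions of approximation. Approximate implicitization [4] gives high orders of one-sided approximation for a fixed degree and a shrinking patch. Lerario and Stecconi [5] bound the degree needed to reproduce the isotopy type of a hypersurface. Yomdin [6] obtains Remez inequalities on long curves by comparison with the length of algebraic curves, which is the type of obstruction behind (b). Tangential Markov inequalities on smooth manifolds are studied in [7]. We know of no earlier rate for general $C^s$ hypersurfaces that beats the two classical ones. The present paper adds three things: **(i)** the exact worst-case exponent for every $n\ge2$ and $s>1$, **(ii)** a lower bound for the transversal Markov constant of every measure on a $C^s$ graph, and **(iii)** bounds, matching up to logarithms in the worst case, on the displacement that makes a feature matrix lose rank.

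## 2. BACKGROUND

### 2.1. Surface model

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\Lambda_N=\{k\in\mathbb Z^n:|k|_\infty\le N\}$. We say that $\psi$ has *bandwidth $N$* if
$$\psi(p)=\sum_{k\in\Lambda_N}c_k\exp(2\pi\mathrm i\,k^Tp),\qquad \psi\not\equiv0 .$$
Its zero set is $\mathcal X[\psi]\subset\mathbb T^n$. The approximation error of a set $\mathcal S\subset\mathbb T^n$ is
$$E_N(\mathcal S)=\inf_\psi\ \sup_{p\in\mathcal S}\operatorname{dist}(p,\mathcal X[\psi]),$$
where $\psi$ ranges over the functions of bandwidth $N$.

We fix $n\ge2$ and $s>1$, and write $d=n-1$. By $C^s$ we mean $C^{m,s-m}$, where $m=\lceil s\rceil-1$. Set $\sigma_0=0$ and $\sigma_j=s^{-1}+\dots+s^{-j}$. Then
$$s\sigma_j=1+\sigma_{j-1},\qquad \alpha=1+\frac1{\sigma_d},\qquad \frac\alpha s=1+\frac{s^{-d-1}}{\sigma_d}.\tag{2}$$
Since $\sigma_d<d$, we have $\alpha>n/(n-1)$. The letters $C,c$ denote positive constants that may depend on $n$, $s$ and a bound $L$ on the $C^s$ norm, but never on $N$.

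### 2.2. Graph coordinates

For $g:\mathbb T^d\to[-\frac14,\frac14]$, let $\mathcal S_g=\{(x,g(x)):x\in\mathbb T^d\}$. Let $V_N$ be the space of functions $P(x,w)$ that are trigonometric polynomials of degree at most $N$ in each of $x_1,\dots,x_d$ and polynomials of degree at most $2N$ in $w$. It has dimension $D=(2N+1)^n$. With $w=\tan\pi y$, we have
$$e^{2\pi\mathrm i ly}=\cos^{2N}(\pi y)\,(1+\mathrm iw)^{N+l}(1-\mathrm iw)^{N-l}.$$
Hence
$$\psi(x,y)=\cos^{2N}(\pi y)\,P(x,\tan\pi y),\qquad |y|<\tfrac12,\tag{3}$$
is a bijection between functions of bandwidth $N$ and nonzero elements of $V_N$, under which real functions correspond. The surface $\mathcal S_g$ becomes the graph of $h=\tan\pi g$. The substitution is bi-Lipschitz for $|y|\le3/8$, and its inverse is globally Lipschitz. We may therefore work with $P$ and $h$.

### 2.3. Classical tools

We use three standard facts; see [8, Ch. III] for the first two.

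- *Lelong's inequality.* A closed complex analytic set of pure dimension $d$ in a Euclidean ball of radius $\rho$, passing through the center, has $2d$-dimensional volume at least $\pi^d\rho^{2d}/d!$. This does not depend on the ambient dimension.
- *Wirtinger's formula.* The volume of a complex hypersurface in $\mathbb C^{d+1}$ is the sum of the volumes, counted with multiplicity, of its projections to the coordinate hyperplanes.
- *Bézout's bound.* Two bivariate polynomials of bidegrees $(a_1,a_2)$ and $(b_1,b_2)$ have at most $a_1b_2+a_2b_1$ isolated common zeros.

## 3. APPROXIMATION OF SMOOTH SURFACES

**Proposition 1:** *Let $n\ge2$, $s>1$, and let $\mathcal S\subset\mathbb T^n$ be a compact $C^s$ hypersurface. For every $N\ge2$ there is a real-valued $\psi$ of bandwidth $N$ with*
$$\sup_{p\in\mathcal S}\operatorname{dist}(p,\mathcal X[\psi])\le C_{\mathcal S}\,N^{-\alpha}(\log N)^{\alpha+1}.$$
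*For graphs $\mathcal S_g$ with $\|g\|_{C^s}\le L$, the constant depends only on $n,s,L$.*

We first show that some element of $V_N$ varies rapidly across the surface, however the points of the surface are weighted. We then convert this variation into zeros.

### 3.1. Differentiation across the surface

For a Borel probability measure $\nu$ on $\mathbb T^d$, put $\|P\|_\nu^2=\int|P(x,h(x))|^2\,d\nu(x)$.

**Proposition 2:** *There are $c_0>0$ and $N_0$, depending only on $n,s,L$, with the following property. Let $h$ be real with $\|h\|_{C^s}\le L$, and let $N\ge N_0$. If $\|\cdot\|_\nu$ is a norm on $V_N$ and $\|\partial_wP\|_\nu\le b\|P\|_\nu$ for all real $P\in V_N$, then $b\ge c_0N^\alpha$.*

*Proof.* Since $\alpha>1$ and $N$ is large, we may replace $b$ by $\max(b,N)$. Let $\Omega=\mathbb C^d/\mathbb Z^d$. Choose a real orthonormal basis of $V_N$ and form the whitened feature map
$$F=(P_1,\dots,P_D)^T:\Omega\times\mathbb C\to\mathbb C^D .$$
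It is holomorphic, and it never vanishes because $1\in V_N$. By hypothesis $\partial_wF=BF$ for a constant matrix $B$ with $\|B\|\le b$. Thus
$$F(z,w+t)=e^{tB}F(z,w).\tag{4}$$
We will bound $D$ by the number of essentially different directions that $F$ takes on the graph.

**Step 1: smoothing.** Fix a real, even, smooth function $\kappa$, supported in the unit ball of $\mathbb R^d$ and equal to $1$ near $0$. For real $K\ge1$, let
$$h_K(z)=\sum_k\hat h(k)\,\kappa(k/K)\,e^{2\pi\mathrm i k^Tz}.$$
Write $\varphi(z)=|\operatorname{Im}z|$. Then
$$|h-h_K|\le CK^{-s}\ \text{ on }\mathbb T^d,\qquad |\partial_Kh_K|\le CK^{-s-1}\ \text{ on }\{\varphi\le2^d/K\}.\tag{5}$$
The first bound follows from Taylor's formula, since the kernel of $\kappa$ has integral one and vanishing higher moments. For the second, $-K(\partial_Kh_K)(x+\mathrm i\zeta/K)$ is obtained from $h$ by the multiplier $(\xi^T\nabla\kappa(\xi))e^{-2\pi\xi^T\zeta}$, evaluated at $\xi=k/K$. For $|\zeta|\le2^d$ these multipliers form a bounded family of test functions that vanish near $0$. All moments of their kernels vanish, and Taylor's formula applies again.

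The function $u_K(z)=\log|F(z,h_K(z))|$ is smooth and plurisubharmonic. By (4) and (5),
$$|\partial_Ku_K|\le CbK^{-s-1}\quad\text{on }\{\varphi\le2^d/K\}.\tag{6}$$
Put $T_K=dd^cu_K$ and $\beta=dd^c\varphi^2$. For $0\le j\le d$, define
$$m_j(K,r)=r^{j-d}\int_{\varphi<r}T_K^j\wedge\beta^{d-j}.$$
Note that $m_0$ is a constant depending only on $d$.

**Step 2: a degree bound.** We claim that
$$m_j(K,r)\text{ is nondecreasing in }r,\qquad m_j(K,r)\le CN^jK.\tag{7}$$
The first assertion follows from the usual Lelong–Jensen computation [8]. It is trivial for $j=d$. Let $k=d-j\ge1$. If $\lambda(\varphi)$ is smooth, Stokes' theorem gives
$$\int_{\varphi<r}T_K^j\wedge(dd^c\lambda(\varphi))^k=\lambda'(r)^kJ(r),\qquad J(r)=\int_{\varphi=r}T_K^j\wedge d^c\varphi\wedge(dd^c\varphi)^{k-1}.$$
Since $\varphi$ is plurisubharmonic, Stokes' theorem on a shell shows that $J$ is nondecreasing. The choice $\lambda(r)=r^2$ gives $m_j=2^kJ$, which proves monotonicity. The choice $\lambda(r)=\sqrt{1+r^2}$, with $r\to\infty$, gives
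$$m_j(K,r)\le2^{d-j}\int_\Omega T_K^j\wedge\omega^{d-j},\qquad \omega=dd^c\sqrt{1+\varphi^2}.\tag{8}$$
This also holds for $j=d$. The same computation with $j=0$ shows that $\int_\Omega\omega^d<\infty$.

We now use a standard comparison of masses (cf. [9]). Let $\Theta$ be a smooth closed positive $(d-1,d-1)$-form. Let $v_1,v_2$ be smooth and plurisubharmonic, with $v_2\to\infty$ at infinity and $v_1\le v_2+O(1)$. Then
$$\int_\Omega\Theta\wedge dd^cv_1\le\int_\Omega\Theta\wedge dd^cv_2.\tag{9}$$
Indeed, for $\delta>0$ and large $a$, a regularized maximum of $v_1+a$ and $(1+\delta)v_2$ equals the former on a prescribed compact set and the latter near infinity. Stokes' theorem, followed by $\delta\to0$, gives (9).

Let $v=\log(1+|h_K|^2)$. The degree restrictions give
$$u_K\le N\big(C\sqrt{1+\varphi^2}+v\big)+O(1),\qquad v\le4\pi K\sqrt{1+\varphi^2}+O(1),$$
where the $O(1)$ terms do not depend on $z$. Moreover $(dd^cv)^2=0$, because $dd^cv$ is pulled back from $\mathbb C$. Applying (9) to one factor at a time, we get
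$$\int T_K^j\wedge\omega^{d-j}\le N^j\!\int(C\omega+dd^cv)^j\wedge\omega^{d-j}\le CN^j\Big(1+\int dd^cv\wedge\omega^{d-1}\Big)\le CN^jK .$$
With (8), this proves (7).

**Step 3: passage to fine scales.** Let $A=b/N\ge1$ and $M_j=\sup_{K\ge1}m_j(K,2^{d-j}/K)$. We show by induction that
$$M_j\le CN^jA^{\sigma_j},\qquad 0\le j\le d.\tag{10}$$
The case $j=0$ is clear. Let $j\ge1$ and $k=d-j$. Take a smooth nonincreasing $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set
$$I(K,r)=r^{-k}\int\chi(\varphi/r)\,T_K^j\wedge\beta^k=\int_0^1(-\chi'(t))\,t^k\,m_j(K,tr)\,dt .$$
This is nondecreasing in $r$, and
$$2^{-k}m_j(K,r/2)\le I(K,r)\le m_j(K,r).$$
Integration by parts gives
$$\partial_KI=j\,r^{-k}\int(\partial_Ku_K)\;dd^c\chi(\varphi/r)\wedge T_K^{j-1}\wedge\beta^k .$$
The form $dd^c\chi(\varphi/r)$ is supported in $\{\varphi\le r\}$ and lies between $\pm Cr^{-2}\beta$. Take $r=r(K)=2^{k+1}/K$, which decreases in $K$. Monotonicity in $r$ and (6) give
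$$\frac{d}{dK}I(K,r(K))\le CbK^{-s-1}r^{-1}m_{j-1}(K,r)\le CbK^{-s}M_{j-1}.$$
Fix $K'\ge1$. We use (7) for $K\le K'$, and integrate the last inequality for $K>K'$. Since $s>1$,
$$M_j\le C\big(N^jK'+b\,(K')^{1-s}M_{j-1}\big).$$
Choose $K'=A^{\sigma_j}$. By the induction hypothesis and $s\sigma_j=1+\sigma_{j-1}$, both terms are at most $CN^jA^{\sigma_j}$. This proves (10).

**Step 4: counting directions.** We bound a packing number by the volume of a holomorphic graph, an idea due to Gromov [10]. By (5), we can fix $K=Cb^{1/s}\ge1$ with $b|h-h_K|\le1/10$ on $\mathbb T^d$. Write $f(z)=F(z,h_K(z))$, and equip $\Omega$ with the metric
$$\max\{K\operatorname{dist}(z,z'),\ \angle(f(z),f(z'))\},$$
where $\angle$ is the angle between complex lines. Let $x^1,\dots,x^H$ be a maximal $\frac15$-separated subset of the real torus $\mathbb T^d$. The open balls of radius $\frac1{10}$ about these points are disjoint and lie in $\{\varphi<1/K\}$.

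Each ball has mass at least $c$ for the measure $(K^2\beta+T_K)^d$. To see this, choose unitary coordinates in which $f(x^l)$ lies on the first axis, and put $G=(f_2,\dots,f_D)/f_1$. The set
$$U=\{z:\ f_1(z)\ne0,\ K^2|z-x^l|^2+|G(z)|^2<10^{-2}\}$$
is contained in the ball. The map $z\mapsto(K(z-x^l),G(z))$ sends $U$ to a complex submanifold through the center of a Euclidean ball of radius $\frac1{10}$. This submanifold is closed in that ball, since $f$ never vanishes. On $U$ we have
$$\beta=\tfrac12dd^c|z|^2,\qquad T_K=\tfrac12dd^c\log(1+|G|^2)\ge\tfrac18dd^c|G|^2 .$$
Lelong's inequality gives the claimed mass, with $c$ independent of $D$. Summing over the balls,
$$H\le C\int_{\varphi<1/K}(K^2\beta+T_K)^d\le C\sum_{j=0}^dK^{d-j}M_j.\tag{11}$$

By (4), the angle between $F(x,h(x))$ and $f(x)$ is at most $\arcsin(e^{0.1}-1)<0.11$. By maximality, $F(x,h(x))$ therefore makes an angle less than $1/3$ with one of the unit vectors $a_l=f(x^l)/|f(x^l)|$. Orthonormality now yields
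$$D=\int|F(x,h(x))|^2d\nu\le2\sum_{l=1}^H\int|\langle F(x,h(x)),a_l\rangle|^2d\nu=2H .$$
Together with (10) and (11), this gives
$$N^{d+1}\le C\sum_{j=0}^d b^{(d-j)/s}N^j(b/N)^{\sigma_j}.\tag{12}$$
Write $b=\eta N^\alpha$ and suppose $\eta\le1$. By (2), the power of $N$ in the $j$-th term is
$$d+\frac{(d-j)s^{-d-1}+\sigma_j}{\sigma_d}\le d+1 .$$
The power of $\eta$ is $(d-j)/s+\sigma_j\ge1/s$. Hence (12) implies $1\le C\eta^{1/s}$, as required. ∎

### 3.2. From derivatives to zero sets

*Proof of Proposition 1.* We first treat the graph of $h$. Let $N\ge N_0$, and put
$$\varepsilon=\frac{2(1+\log N)}{c_0N^\alpha},\qquad P^\pm(x)=P(x,h(x)\pm\varepsilon).$$
We claim that no probability measure $\nu$ satisfies
$$\int P^+P^-\,d\nu>0\quad\text{for all real }P\in V_N\setminus\{0\}.\tag{13}$$

Suppose that $\nu$ does, and write $\partial=\partial_w$. The integral in (13) is $\langle e^{\varepsilon\partial}P,e^{-\varepsilon\partial}P\rangle_\nu$. Since $e^{\varepsilon\partial}$ is invertible on $V_N$, it follows that $\|\cdot\|_\nu$ is a norm. The same integral equals
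$$\|\cosh(\varepsilon\partial)P\|_\nu^2-\|\sinh(\varepsilon\partial)P\|_\nu^2 .$$
Thus $R=\tanh(\varepsilon\partial)$ is a contraction. Since $\partial^{2N+1}=0$, we also have $R^{2N+1}=0$, and so
$$\varepsilon\partial=\operatorname{artanh}R=\sum_{l=1}^N\frac{R^{2l-1}}{2l-1}.$$
Hence $\|\partial\|\le(1+\log N)/\varepsilon=c_0N^\alpha/2$, which contradicts Proposition 2. (The logarithm here is of the same kind as in Kahan's inequality for matrices with real spectrum [11].)

Fix a real basis of $V_N$. For a real positive semidefinite matrix $Q$ of trace one, let $P_Q$ be the centered Gaussian element of $V_N$ whose coefficients have covariance $Q$. The function
$$q_Q(x)=\mathbb E\,[P_Q^+(x)P_Q^-(x)]$$
is linear in $Q$ and continuous in $x$. The minimax theorem for bilinear forms on compact convex sets gives
$$\min_Q\max_xq_Q(x)=\max_\nu\min_Q\int q_Q\,d\nu .$$
If this value were positive, rank-one matrices $Q$ would give (13). Therefore some $Q$ satisfies $q_Q\le0$ on all of $\mathbb T^d$.

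A centered Gaussian pair with nonpositive covariance has a nonpositive product with probability at least $1/2$. This includes the case in which one variance is zero. Hence, for each $x$, the function $P_Q(x,\cdot)$ has a zero in $[h(x)-\varepsilon,h(x)+\varepsilon]$ with probability at least $1/2$. Also, $P_Q\not\equiv0$ almost surely.

Take an $\varepsilon$-net of $\mathbb T^d$ with at most $C\varepsilon^{-d}$ points, and $\ell=\lceil C\log N\rceil$ independent copies of $P_Q$. By a union bound, with positive probability some copy has such a zero above each net point. The product of the copies is a nonzero real element of $V_{\ell N}$. Since $h$ is Lipschitz, its zero set comes within $C\varepsilon$ of every point of the graph. Replacing $N$ by $\lfloor cN/\log N\rfloor$ and using (3) proves the result for $\mathcal S_g$. Bounded values of $N$ are absorbed in the constant.

Finally, a compact $C^s$ hypersurface is covered by finitely many small patches. After a translation and a permutation of coordinates, a cutoff extends each patch to a graph $\mathcal S_g$. We divide the bandwidth equally among the patches and multiply the resulting functions. ∎

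## 4. SURFACES THAT ARE HARD TO APPROXIMATE

We now show that $\alpha$ cannot be increased, even if only a small fixed fraction of the surface has to be approximated.

**Proposition 3:** *Let $n\ge2$, $s>1$, $L>0$ and $0<\theta<1$. There is $c=c(n,s,L,\theta)>0$ with the following property. For every sufficiently large $N$ there is a graph $\mathcal S_g$ with $\|g\|_{C^s}\le L$ such that every real or complex $\psi$ of bandwidth $N$ satisfies*
$$\big|\{x\in\mathbb T^d:\operatorname{dist}((x,g(x)),\mathcal X[\psi])\le cN^{-\alpha}\}\big|\le\theta .$$

*Proof.* Let $a,\eta\in(0,1)$ be small constants. In this proof $C,c$ may depend on $\theta$, but not on $a$ or $\eta$. Set $A=(N/\eta)^{1/\sigma_d}$, $K_0=1$, and
$$K_j=\lceil A^{\sigma_j}\rceil,\qquad\delta_j=aA^{-s\sigma_j},\qquad h(x)=\sum_{j=1}^d\delta_j\cos2\pi K_jx_j .$$
Then $\|h\|_{C^s}\le Ca$, so $g=\pi^{-1}\arctan h$ is admissible for small $a$. Put
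$$\varepsilon=\frac{a\eta}{NA}=a\eta^\alpha N^{-\alpha}.$$
Choose $\gamma>0$, depending only on $d$ and $\theta$, so that the set
$$\mathcal G=\{x:|\cos2\pi K_jx_j|\le1-\gamma\text{ for all }j\}$$
has measure at least $1-\theta/2$. Fix $P\in V_N\setminus\{0\}$. Let $\mathcal E$ consist of those $x\in\mathcal G$ for which $(x,h(x))$ is within $\varepsilon$ of a real zero of $P$. By Section 2.2, it suffices to prove $|\mathcal E|\le C\eta$.

Define $t=(t_0,\dots,t_d):\Omega\times\mathbb C\to\mathbb C^{d+1}$ by
$$t_i(z,w)=w-\sum_{j\le i}\delta_j\cos2\pi K_jz_j .$$
Thus $t_0=w$ and $t_{j-1}-t_j=\delta_j\cos2\pi K_jz_j$. Since $\delta_jK_j\le2$, this map is $C_1$-Lipschitz on real points, with $C_1=C_1(d)$. Let $\rho=2C_1\varepsilon$. As $N\to\infty$, we have $\delta_{j+1}/\delta_j\to0$ and
$$\rho/\delta_d=2C_1A^{\sigma_{d-1}-\sigma_d}\to0 .$$
Put $\ell_i=\delta_{i+1}$ for $i<d$ and $\ell_d=\rho$. For large $N$, the box
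$$W=\{t:\ |\operatorname{Re}t_i|\le3\ell_i,\ |\operatorname{Im}t_i|\le\rho\ \text{ for }0\le i\le d\}$$
contains the ball of radius $\rho$ about $t(x,h(x))$ for every real $x$.

Let $Z\subset\Omega\times\mathbb C$ be the complex zero set of $P$. Let $\mu$ be the $2d$-dimensional volume of the image of $Z\cap t^{-1}(W)$ under $t$, counted with multiplicity. We estimate $\mu$ from both sides.

**Lower estimate.** Let $x\in\mathcal E$ and $p=(x,h(x))$. The cosine has an inverse branch with derivative at most $C$ on the disc of radius $\gamma/2$ about $\cos2\pi K_jx_j$. Since $\rho/\delta_j\to0$, the map $t$ is a biholomorphism from a neighborhood $U_x$ of $p$ onto the ball of radius $\rho$ about $t(p)$. On $U_x$ we have
$$|z_j-x_j|\le\frac{C\rho}{K_j\delta_j},\qquad1\le j\le d.\tag{14}$$
The segment from $p$ to the nearby real zero is mapped into the concentric closed ball of radius $\rho/2$, so it stays in $U_x$. By Lelong's inequality, $t(Z\cap U_x)$ has volume at least $c\rho^{2d}$.

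Choose a maximal family of points $x\in\mathcal E$ whose polydiscs (14) are disjoint. The doubled polydiscs cover $\mathcal E$, so the family has at least $c|\mathcal E|\rho^{-d}\prod_jK_j\delta_j$ members. Hence
$$\mu\ge c\,|\mathcal E|\,\rho^d\prod_{j=1}^dK_j\delta_j.\tag{15}$$

**Upper estimate.** Fix $i$ and prescribe all $t_l$ with $l\ne i$. We claim that these equations, together with $P=0$, have at most
$$\frac{CN}{K_i}\prod_{j=1}^dK_j\tag{16}$$
isolated solutions. For $j\notin\{i,i+1\}$, the value of $\cos2\pi K_jz_j$ is prescribed, which leaves at most $2K_j$ choices of $z_j$. Fix these choices and use the variables $e^{2\pi\mathrm iz_j}$. There are three cases.

- If $i=0$, substitute $w=t_1+\delta_1\cos2\pi K_1z_1$ into $P$. The resulting Laurent polynomial in one variable has at most $6NK_1$ isolated zeros.
- If $i=d$, then $w=t_0$ is fixed, and $P$ has at most $2N$ isolated zeros in $z_d$.
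- If $0<i<d$, then $w$ is fixed and
$$\delta_i\cos2\pi K_iz_i+\delta_{i+1}\cos2\pi K_{i+1}z_{i+1}=t_{i-1}-t_{i+1}.$$
After clearing denominators, this equation has bidegree $(2K_i,2K_{i+1})$, and $P$ has bidegree at most $(2N,2N)$. Bézout's bound gives at most $8NK_{i+1}$ isolated solutions.

This proves (16).

Let $\pi_i$ delete the coordinate $t_i$. A smooth point of $Z$ at which $\pi_i\circ t$ has nonzero Jacobian is isolated in its fiber. The area formula therefore bounds the $i$-th projected volume by (16) times
$$\operatorname{vol}(\pi_iW)=C\rho^{d+1}\ell_i^{-1}\prod_j\delta_j .$$
By Wirtinger's formula,
$$\mu\le C\rho^d\prod_{j=1}^dK_j\delta_j\ \sum_{i=0}^d\frac{N\rho}{K_i\ell_i}.\tag{17}$$
For $i<d$, (2) gives $K_i\ell_i\ge a/A$, so the $i$-th term of the sum is at most $2C_1\eta$. The last term is $N/K_d\le\eta$. Comparing (15) and (17), we obtain $|\mathcal E|\le C\eta$. We finish by choosing $\eta$ with $C\eta\le\theta/2$. ∎

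The surface above depends on $N$. The next result shows that a single surface already rules out every larger exponent.

**Proposition 4:** *For $n\ge2$ and $s>1$, there is a $C^s$ graph $\mathcal S_g$ with $E_N(\mathcal S_g)\ge N^{-\alpha}/\log N$ for infinitely many $N$.*

*Proof.* Take smooth cutoffs $0\le\chi_m\le1$ on $\mathbb T^d$ with disjoint supports, where $\chi_m=1$ on a cube of measure $2\theta_m>0$. Choose $L_m$ so that $\|\chi_mf\|_{C^s}\le2^{-m}$ whenever $\|f\|_{C^s}\le L_m$. Let $c_m$ be the constant of Proposition 3 for $(L_m,\theta_m)$. Choose a sufficiently large increasing sequence $N_m$ with $1/\log N_m<c_m$, and let $g_m$ be the corresponding functions.

Then $g=\sum_m\chi_mg_m$ is in $C^s$ and equals $g_m$ on the $m$-th cube. That cube has measure greater than $\theta_m$, so $E_{N_m}(\mathcal S_g)\ge c_mN_m^{-\alpha}$. ∎

## 5. CONSEQUENCES FOR THE SURFACE MODEL

### 5.1. Rank of the feature matrix

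For a finite set $\mathbf X\subset\mathbb T^n$, the feature matrix $\Phi_\Gamma(\mathbf X)$ of [1] has entries $\exp(2\pi\mathrm i\,k^Tp)$, with $k\in\Gamma$ and $p\in\mathbf X$. The denoiser in [1] moves the points so as to make this matrix low-rank. The following result quantifies the motion required when the data lie on a surface that is merely smooth.

**Proposition 5:** *Let $n\ge2$ and $s>1$.*

*(a) Let $\mathbf X$ be any finite subset of a compact $C^s$ hypersurface $\mathcal S$, and let $\Gamma=\Lambda_M$ with $M\ge N\ge2$. Moving each point by at most $C_{\mathcal S}N^{-\alpha}(\log N)^{\alpha+1}$, one can obtain a set $\mathbf X'$ with*
$$\operatorname{rank}\Phi_\Gamma(\mathbf X')\le\frac{nN}{M}\,|\Gamma| .$$

*(b) Let $\mathcal S_g$ and $c$ be as in Proposition 3, and let the finite set $\mathbf X$ be $\frac c2N^{-\alpha}$-dense in $\mathcal S_g$. If $\mathbf X'$ is obtained by moving each point by at most $\frac c2N^{-\alpha}$, then $\Phi_{\Lambda_N}(\mathbf X')$ has full row rank.*

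*Proof.* For (a), move the points onto the zero set given by Proposition 1. As in [1], the shifts of the coefficients of $\psi$ within $\Gamma$ are $(2M-2N+1)^n$ independent left null vectors. The rank is therefore at most $2nN(2M+1)^{n-1}$.

For (b), a left null vector would define a $\psi$ of bandwidth $N$ that vanishes on $\mathbf X'$. All of $\mathcal S_g$ would then be within $cN^{-\alpha}$ of $\mathcal X[\psi]$, contrary to Proposition 3. ∎

Thus, in the worst case, reducing the rank of $\Phi_{\Lambda_M}$ by one and reducing it to any fixed fraction of $|\Lambda_M|$ require the same displacement $M^{-\alpha}$, up to logarithms.

### 5.2. The role of additional sheets

In segmentation, the sign of the level-set function must also indicate the side of the surface. We say that a real $\psi$ *separates $\mathcal S_g$ with margin $\varepsilon$* if $\psi(x,y)(y-g(x))>0$ whenever $|y|<\frac12$ and $|y-g(x)|>\varepsilon$. An elementary argument shows that this requirement removes the gain over Jackson's rate.

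**Proposition 6:** *Over the graphs with $\|g\|_{C^s}\le L$, the worst-case margin attainable with bandwidth $N$ is of exact order $N^{-s}$.*

*Proof.* By (3) and (5), the choice $P=w-h_N(x)$ gives the margin $CN^{-s}$. Conversely, take $g=cK^{-s}\cos2\pi Kx_1$ with $K=N+1$. A margin below $cK^{-s}$ forces $\psi(x_1,0,\dots,0)$ to change sign $2K$ times. This is impossible for a trigonometric polynomial of degree at most $N$. ∎

## 6. CONCLUSION

We determined the worst-case exponent with which bandlimited zero sets approach all points of a compact $C^s$ hypersurface, for $n\ge2$ and $s>1$. It equals $(s^n-1)/(s^{n-1}-1)$, and it also governs the displacement needed to make the feature matrix low-rank. The gain over the exponent $s$ is available because the model only asks the zero set to contain the data. The upper and lower bounds differ by the factor $(\log N)^{\alpha+1}$, and we do not know whether any logarithm is necessary. We have not determined the exponent for manifolds of higher codimension.
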